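# The order of the error probability in joint source-channel coding with decoder side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang placed the error exponent of joint source-channel coding with decoder side information between two min-max-min expressions $E_-\le E_+$. We sharpen this theorem for discrete memoryless channels with positive transition probabilities, symmetric or not. For indecomposable sources, under a strict critical-rate condition and a second-order non-degeneracy condition, the optimal error probability is within a constant factor of
$$[n^{-\kappa/2}(\log n)^d]^{1+\bar\rho}\,e^{-nE_+}.$$
The parameters come from the optimal mixed strategies of a single-letter game, and $\kappa$ can be as large as the source alphabet. When $E_-<E_+$, we prove that the true exponent is strictly below $E_+$, although we do not determine it. When $E_-=E_+$, encoder side information multiplies the exponent by at most 2, and this constant is sharp.

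## I. Introduction

Shannon's separation theorem does not extend to error exponents. Csiszár [2] bounded the joint source-channel exponent from both sides, and his bounds agree above a critical rate. His code chooses the codeword composition according to the source type. Zhong, Alajaji and Campbell [3] expressed the bounds through the concave hull of Gallager's function, and Tauste Campo et al. [4] showed that two input distributions attain the lower bound.

Chang [1] extended Csiszár's bounds to a decoder with side information. The encoder now sees only one marginal of the joint type, so both bounds contain nested minima and maxima. Chang removed the nesting for a class of channels that includes the symmetric ones. In that class, encoder side information is useless whenever the bounds match. He left open whether the minimum and maximum can be interchanged for other channels. Later work has studied universal and likelihood decoders for this model [5], and expurgated exponents when the channel is noiseless [6].

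In channel coding more than the exponent is known. The refined random coding and sphere packing bounds of Altuğ and Wagner [7] and Nakiboğlu [8], which go back to Elias and Dobrushin, give the pre-factor $n^{-(1+\rho)/2}$ for nonsingular symmetric channels above the critical rate. Here $-\rho$ is the slope of the exponent.

Our main result replaces Chang's two bounds by bounds that differ by a constant factor. It assumes a positive channel, an indecomposable source, and the two conditions named in the abstract. The converse applies to all codes. The pre-factor is in general not the channel coding one, and to our knowledge it is new even without side information.

For positive channels we also show that Chang's upper bound is tight only if it equals his lower bound. Finally, we answer his interchange question in the negative.

Section II reviews the model and the known bounds. Section III rewrites the bounds in dual form. Section IV contains the main results, and Section V treats encoder side information. The longer proofs are in the appendix.

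## II. Review of source and channel coding error exponents

### A. System model

The pairs $(a_j,b_j)$, $j\le n$, are i.i.d. with law $P$ on a finite set $\mathcal A\times\mathcal B$, and both marginals are positive. The encoder sends $x^n(a^n)$ over a channel $W$ with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C$. The decoder sees $(b^n,y^n)$ and lists $L$ source sequences.

Let $\varepsilon_n(L)$ be the least possible probability that $a^n$ is not listed. Ordinary decoding is $L=1$, and its exponent is
$$E=\liminf_n-\tfrac1n\log\varepsilon_n(1).$$
Throughout we assume $0<H(P_{A|B})<C$.

The channel is *positive* if $w=\min W(y|x)>0$. The source is *indecomposable* if no nonconstant function of $A$ is almost surely a function of $B$. This covers every positive $P$, erasure side information, and the absence of side information.

Logarithms are natural, and $\alpha=1/(1+\rho)$. The letters $c,K$ denote positive constants that do not depend on $n$ or on the code. Estimates are for large $n$.

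### B. Classical results

Put
$$\beta_{\rho,S}(y)=\sum_xS(x)W(y|x)^\alpha,\qquad E_0(\rho,S)=-\log\sum_y\beta_{\rho,S}(y)^{1+\rho},$$
and $E_0(\rho)=\max_SE_0(\rho,S)$. We use the following facts from [9], [10]. First,
$$E_0(\rho)=\max_S\min_V\{D(V\|W|S)+\rho I(S;V)\}.\tag{1}$$
The ratio $E_0(\rho)/\rho$ is nonincreasing and tends to $C$ as $\rho\downarrow0$. The exponents $E_r(R)$ and $E_{sp}(R)$ are the suprema of $E_0(\rho)-\rho R$ over $[0,1]$ and $[0,\infty)$ respectively.

Second, let $q_{\rho,S}=\beta_{\rho,S}^{1+\rho}e^{E_0(\rho,S)}$. If $\rho>0$ and $S$ attains $E_0(\rho)$, then [9, Theorem 5.6.5] gives
$$\sum_yW(y|x)^\alpha q_{\rho,S}(y)^{1-\alpha}\ge e^{-\alpha E_0(\rho)}\quad\text{for every }x.\tag{2}$$

### C. Chang's bounds

Write $\mathsf D=D(Q_{AB}\|P)+D(V\|W|S)$. Theorem 1 of [1] states that $E_-\le E\le E_+$, where
$$E_-=\min_{Q_A}\max_S\min_{Q_{B|A},V}\{\mathsf D+|I(S;V)-H(Q_{A|B})|^+\},$$
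$$E_+=\inf_{Q_A}\sup_S\ \inf_{Q_{B|A},V:\ I(S;V)<H(Q_{A|B})}\mathsf D .$$

Let $E_{both}$ be the exponent when the encoder also sees $b^n$, and let $e_U(R)=\inf\{D(Q_{AB}\|P):H(Q_{A|B})>R\}$. Proposition 1 of [1] states that
$$\inf_R\{e_U(R)+E_r(R)\}\le E_{both}\le\inf_R\{e_U(R)+E_{sp}(R)\}.\tag{3}$$

## III. When the two bounds match

We begin by eliminating $S$ and $V$. For a law $Q$ on $\mathcal A$, define
$$F(Q,\rho)=\min_{Q_{AB}:\,Q_A=Q}\{D(Q_{AB}\|P)-\rho H(Q_{A|B})\},\qquad G(Q,\rho)=F(Q,\rho)+E_0(\rho),$$
$$\Phi_1(Q)=\max_{0\le\rho\le1}G(Q,\rho),\qquad\Phi(Q)=\sup_{\rho\ge0}G(Q,\rho).$$

**Proposition 1 (Dual form of the bounds).** For every channel, $E_-=\min\Phi_1$, with a unique minimizer $Q^\circ$. If $G(Q^\circ,\rho)<0$ for some $\rho$, then $E_-=E_+$ if and only if $\Phi(Q^\circ)=\Phi_1(Q^\circ)$.

For positive $W$ such a $\rho$ exists, and $E_+=\min\Phi$, with a unique minimizer $Q^*$ that has full support.

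*Proof.* See Appendix A. □

## IV. The error probability with only decoder side information

Let $W$ be positive. Call the maximizers of $G(Q^*,\cdot)$ *peaks*. They form a compact subset of $(0,\infty)$ (Appendix A). There can be several, because $E_0$ need not be concave. A peak $\rho_i$ is *non-degenerate* if
$$G(Q^*,\rho)\le E_+-c(\rho-\rho_i)^2\quad\text{for }\rho\text{ near }\rho_i .$$
If all peaks are non-degenerate, there are finitely many, and we index them by $i\in\mathcal I$.

Let $u_\rho\in\mathbb R^{\mathcal A}$ be the vector for which $Q\mapsto\langle u_\rho,Q\rangle$ is tangent to $G(\cdot,\rho)$ at $Q^*$. Put $g_i(a)=u_{\rho_i}(a)-E_+$, so that $\langle g_i,Q^*\rangle=0$. The set
$$\mathcal M=\Big\{\text{laws }\mu\text{ on }\mathcal I:\ \sum_i\mu_ig_i=0\Big\}$$
is nonempty by the optimality of $Q^*$. Let $\mathcal I_0$ be the set of indices charged by some $\mu\in\mathcal M$, and define
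$$\bar\rho=\max_{\mu\in\mathcal M}\sum_i\mu_i\rho_i,\qquad\mathcal T=\{(\langle g_i,v\rangle)_{i\in\mathcal I_0}:v\in\mathbb R^{\mathcal A}\},\qquad\kappa=1+\dim\mathcal T\le|\mathcal A|.$$
Linear programming duality gives $\min_{t\in\mathcal T}\max_{i\in\mathcal I_0}(t_i+\rho_i)=\bar\rho$. The set of minimizers is
$$\Pi=\{t\in\mathcal T:\ t_i\le\bar\rho-\rho_i\text{ for all }i\in\mathcal I_0\}.$$
It is bounded, because some $\mu\in\mathcal M$ charges all of $\mathcal I_0$. Put $d=\dim\Pi$.

If all $\mu\in\mathcal M$ have mean $\bar\rho$, the inequalities defining $\Pi$ are forced to be equalities, so $d=0$. If $\mathcal M=\{\mu\}$, then in addition $\kappa$ is the number of atoms of $\mu$.

**Theorem 1 (Order of the optimal error probability).** Let $W$ be positive and $P$ indecomposable. Suppose that all peaks are non-degenerate and that $\rho_i<L$ for all $i\in\mathcal I_0$. Then
$$\varepsilon_n(L)=\Theta\!\left(\left[\frac{(\log n)^d}{n^{\kappa/2}}\right]^{1+\bar\rho}e^{-nE_+}\right).$$
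The lower bound on $\varepsilon_n(L)$ holds for every fixed $L$.

*Proof.* The code uses one input distribution for each index in $\mathcal I_0$. Its decoder penalizes source sequences that are far from the common boundary of the classes. The converse isolates the sequences near this boundary, and groups their codewords without losing a power of $n$. See Appendices B and C. □

With finitely many peaks, $E_-=E_+$ holds exactly when some $\mu\in\mathcal M$ is carried by peaks in $[0,1]$ (Appendix A). For $L=1$, the condition $\rho_i<1$ is therefore the strict form of the statement that Chang's bounds match. The next theorem treats the case in which they do not.

**Theorem 2 (The upper bound is loose whenever there is a gap).** If $W$ is positive and $E_-<E_+$, then
$$\limsup_n-\tfrac1n\log\varepsilon_n(1)<E_+ .$$
Hence, for positive channels, $E=E_+$ if and only if $E_-=E_+$.

*Proof.* See Appendix D. Neither indecomposability nor non-degeneracy is used. □

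For channel coding over the binary symmetric channel, stronger statements than Theorem 2 are in [11]. A genie-aided bound for general channels is in [12].

### A. A game theoretic interpretation

Nature chooses the source type $Q$. The code answers with a slope $\rho$, and hence with an input distribution, and receives $G(Q,\rho)$. The elements of $\mathcal M$ are the code's optimal mixed strategies.

When the optimal strategy is unique, nature chooses a type at which $\kappa$ answers tie. The ties confine the dominant types to width $1/n$, rather than $1/\sqrt n$, in $\kappa-1$ directions. This multiplies their probability by $n^{-(\kappa-1)/2}$. It multiplies the effective number of competitors by the same factor, which enters with the power $\bar\rho$. Together with the usual $n^{-(1+\bar\rho)/2}$, this explains the form of Theorem 1.

### B. Sufficient conditions for non-degeneracy

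**Proposition 2.** Let $W$ be positive.

(a) If finitely many input laws attain $E_0(\rho)$ for all $\rho$, every peak is non-degenerate. If one law does so, as for symmetric channels, there is a single peak.

(b) There is $\delta>0$, depending only on $W$ and $|\mathcal A|$, such that every source with $H(P_{A|B})>C-\delta$ has a single peak. This peak is non-degenerate and smaller than 1.

*Proof.* See Appendix E. □

With a single peak $\rho$, the pre-factor in Theorem 1 is $n^{-(1+\rho)/2}$.

### C. Why non-symmetric channels are different

Our examples use the following family, in the spirit of Gallager's example of a non-concave $E_0$ [9, Section 5.6]. Take positive laws $\nu_1,\dots,\nu_k$ on $\mathbb Z_M$, and let $W(y|(i,s))=\nu_i(y-s)$. Jensen's inequality gives
$$\sum_y\beta_{\rho,S}(y)^{1+\rho}\ge M^{-\rho}\Big(\sum_y\beta_{\rho,S}(y)\Big)^{1+\rho},$$
with equality when $S$ is uniform on the inputs with one value of $i$. Therefore
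$$E_0(\rho)=\max_ie_i(\rho),\qquad e_i(\rho)=\rho\log M-(1+\rho)\log\sum_y\nu_i(y)^\alpha.\tag{4}$$

**Proposition 3.** For every $k\ge2$ there are a positive source with $|\mathcal A|=k$, $|\mathcal B|=2$ and a positive channel to which Theorem 1 applies with $L=1$, $\kappa=k$ and $d=0$. Without side information, $\kappa\le2$ and $d=0$ in Theorem 1, and $\kappa=2$ occurs.

*Proof.* See Appendix F. □

Thus, under the hypotheses of Theorem 1, the pre-factor in Csiszár's original problem is either $n^{-(1+\bar\rho)/2}$ or $n^{-(1+\bar\rho)}$.

## V. Encoder side information can nearly double the exponent

**Theorem 3.** For positive $W$, $E_{both}\le2E_+$. Over all sources and positive channels with $E_-=E_+$, the supremum of $E_{both}/E$ is 2.

The inequality parallels the comparison of joint and separate coding in [3].

*Proof.* Let $E_s(\rho)=-\min_QF(Q,\rho)$. This function is convex, vanishes at 0, and is at least $\rho H(P_{A|B})$. Put
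$$\Gamma=\sup_{\rho\ge0}\{E_0(\rho)-E_s(\rho)\}\in[0,E_+],\qquad R=\inf_{\sigma>0}\frac{E_s(\sigma)+\Gamma}{\sigma}>0 .$$
By the minimax theorem,
$$\min\{D(Q_{AB}\|P):H(Q_{A|B})\ge R\}=\sup_{\sigma\ge0}\{\sigma R-E_s(\sigma)\}\le\Gamma .$$
So $e_U(R')\le\Gamma$ for $R'<R$.

If $\rho\le\sigma$, then $E_0(\rho)-\Gamma\le E_s(\rho)\le\rho E_s(\sigma)/\sigma$. If $\rho>\sigma$, then $E_0(\rho)\le\rho E_0(\sigma)/\sigma\le\rho(E_s(\sigma)+\Gamma)/\sigma$. Taking the infimum over $\sigma$ gives $E_0(\rho)-\Gamma\le\rho R$, that is, $E_{sp}(R)\le\Gamma$. For positive $W$, $E_{sp}$ is continuous on $(0,\infty)$. Letting $R'\uparrow R$ in (3) gives $E_{both}\le2\Gamma\le 2E_+$.

For sharpness, fix an integer $m\ge3$. Let $k\to\infty$ and put $T=k\log2$.

- The source is uniform on $2^{2mk}$ letters. The side information equals the source letter, except that it is erased with probability $2^{-2k}$.
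- The channel is that of (4) with two noise laws and $M=2^{m^2k}$. The law $\nu_1$ is a point mass, mixed with weight $2^{-k}$ of the uniform law. The law $\nu_2$ is uniform on $2^{-mk}M$ points, mixed with weight $2^{-mk}$ of the uniform law.

Direct evaluation gives, with errors uniform in $k$,
$$E_s(\rho)=\log(1-2^{-2k}+2^{2k(m\rho-1)})=T|2m\rho-2|^++O(1),$$
$$E_0(\rho)=T\max\{\min(m^2\rho,1),\ \min(m\rho,m)\}+O(1+\rho).$$
By symmetry and uniqueness $Q^\circ$ is uniform, and $G(Q^\circ,\cdot)=E_0-E_s$. For large $k$ this function is negative on $[1,\infty)$, and its maximum is $T+O(1)$. Proposition 1 gives $E=E_-=E_+=T+O(1)$.

On the other hand, $e_U(R)\ge R/m-E_s(1/m)$. Averaging the slopes $m^{-2}$ and $1$ with weights $\frac m{m+1}$ and $\frac1{m+1}$ gives
$$E_r(R)\ge\tfrac m{m+1}E_0(m^{-2})+\tfrac1{m+1}E_0(1)-R/m .$$
So the left side of (3) is at least $\frac{2m}{m+1}T-O(1)$. Let $k\to\infty$ and then $m\to\infty$. □

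The interchange proposed in [1, Section IV-C] would turn $E_-$ into the left side of (3). This example shows that the interchange is false in general.

## VI. Conclusions

For positive channels, Chang's upper bound is the true exponent exactly when his two bounds agree. Under the conditions of Theorem 1, the optimal mixed strategies of the underlying game also fix the order of the error probability. We have not determined the exponent when $E_-<E_+$. The pre-factor remains open for degenerate peaks, for a peak in $\mathcal I_0$ at or beyond $L$, for decomposable sources, and for channels with zeros.

## Appendix

### A. Tilted distributions and proof of Proposition 1

*1) The source.* The Gibbs variational formula, applied first to $Q_{A|B}$ and then to $Q_B$, gives
$$\Psi(\rho,u):=\log\sum_b\Big(\sum_a(P(a,b)e^{u(a)})^\alpha\Big)^{1+\rho}=\max_Q\{\langle u,Q\rangle-F(Q,\rho)\}.$$
The maximizing joint law is $r(b)\pi(a|b)$, where $\pi(a|b)\propto(P(a,b)e^{u(a)})^\alpha$ and $r(b)$ is proportional to the $b$-th summand.

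Under this law, the second derivative of $\Psi$ in a direction $v$ of $u$ is
$$\alpha\,\mathbb E\operatorname{Var}(v(A)|B)+\operatorname{Var}\mathbb E(v(A)|B)\ge\alpha\operatorname{Var}v(A).$$
Also, $\Psi(\rho,u)-\max u$ is bounded in $u$. So for each $Q>0$ there is a vector $u$, unique up to a constant, for which $r\pi$ has marginal $Q$. By the implicit function theorem, $F$, $r$ and $\pi$ are analytic in $(Q,\rho)$.

Normalize $u=u_\rho$ by $\Psi(\rho,u_\rho)=E_0(\rho)$. Then $\langle u_\rho,\cdot\rangle$ is tangent to $G(\cdot,\rho)$ at $Q$ and lies below it, and
$$P(a,b)=r(b)\pi(a|b)^{1+\rho}e^{E_0(\rho)-u_\rho(a)}.\tag{5}$$
The function $F(Q,\cdot)$ is concave. Its derivative is $-H_\rho$, where $H_\rho$ is the conditional entropy of $r\pi$. Hence $H_\rho\ge H_0$, and $H_0>0$ because $r\pi$ has the same support as $P$.

*2) The channel.* Let $W$ be positive. Then $q_{\rho,S}\ge w$, and $E_0$ is bounded and locally Lipschitz. Differentiation gives
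$$-\partial_\rho^2E_0(\rho,S)\ge\alpha^3\,\mathbb E\operatorname{Var}(\log W(Y|X)\mid Y)$$
under the law $q_{\rho,S}(y)S(x)W(y|x)^\alpha/\beta_{\rho,S}(y)$. Thus
$$\partial^2_\rho E_0(\rho,S)<0\quad\text{whenever }I(S;W)>0.\tag{6}$$
In particular, $0<E_0(\rho)<\rho C$ for $\rho>0$.

Let $q_\rho$ be the output law $q_{\rho,S'}$ of an optimal $S'$. Averaging (2) over an arbitrary $S$ gives
$$\sum_yq_{\rho,S}(y)^\alpha q_\rho(y)^{1-\alpha}\ge e^{-\alpha(E_0(\rho)-E_0(\rho,S))}.$$
By strong concavity of $z^\alpha$, the left side is at most $1-c\|q_{\rho,S}-q_\rho\|^2$. So, uniformly for $\rho$ in compact subsets of $(0,\infty)$,
$$\|q_{\rho,S}-q_\rho\|^2\le K\,(E_0(\rho)-E_0(\rho,S)).\tag{7}$$
It follows that $q_\rho$ is unique, and by compactness it is continuous in $\rho$.

Put $\ell(x,y)=(W(y|x)e^{E_0(\rho)}/q_\rho(y))^\alpha$. For optimal $S$ this equals $W(y|x)^\alpha/\beta_{\rho,S}(y)$. Hence $\sum_xS(x)\ell(x,y)=1$ and $|\log\ell|\le\alpha\log(1/w)$. By (2),
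$$\sigma(x):=\sum_yq_\rho(y)\ell(x,y)\ge1 .$$
Together with (5), the definition of $\ell$ gives
$$P(a,b)W(y|x)=r(b)\,q_\rho(y)\,[\pi(a|b)\ell(x,y)]^{1+\rho}e^{-u_\rho(a)}.\tag{8}$$

*3) Proof of Proposition 1.* Both $\mathsf D$ and $I-H$ are convex in $(Q_{B|A},V)$. Write $|z|^+=\max_{0\le\rho\le1}\rho z$, apply the minimax theorem, exchange the two maxima, and use (1). This gives $E_-=\min\Phi_1$.

Weak duality gives $E_+\ge\inf\Phi$ in the same way. Suppose $G(Q,\rho)<0$ for some $\rho$. Then for every $S$ there is a point with $I<H$ and $\mathsf D<\infty$. Slater's condition holds, so $E_+\le\Phi(Q)$.

The function $F(Q,\rho)-D(Q\|P_A)$ is convex and lower semicontinuous in $Q$, being a partial minimum of a continuous convex function of $Q_{AB}$. So $\Phi_1$ and $\Phi$ are each the sum of $D(\cdot\|P_A)$ and a lower semicontinuous convex function. If such a sum is finite on the open simplex, its minimizer is unique. It is also interior, since $D(\cdot\|P_A)$ has inward slope $-\infty$ at the boundary. This applies to $\Phi_1$.

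For positive $W$ it also applies to $\Phi$, because
$$G(Q,\rho)\le D(Q\|P_A)-\rho H_0+E_0(\rho)\to-\infty\tag{9}$$
locally uniformly in $Q>0$. Thus $E_+=\Phi(Q^*)$ for positive $W$.

Finally, if $\Phi(Q^\circ)=\Phi_1(Q^\circ)$, then $E_+\le E_-$. Conversely, if $E_+=E_-$, a minimizer $Q$ of $\Phi$ satisfies $\Phi_1(Q)\le\Phi(Q)\le E_-$. So $Q=Q^\circ$ and equality holds. □

*4) The peaks.* By (9), the set of peaks is compact. By Danskin's theorem, some convex combination of the vectors $u_\rho$ at the peaks is constant. Pairing it with $Q^*$ shows that the constant is $E_+$. So $\mathcal M\ne\emptyset$.

If $E_-=E_+$, the same argument applied to $\Phi_1$ gives a $\mu\in\mathcal M$ carried by $[0,1]$. Conversely, such a $\mu$ gives $\Phi_1(Q)\ge\sum_i\mu_i\langle u_{\rho_i},Q\rangle=E_+$ for all $Q$.

Suppose that 0 were a peak. Differentiating at 0 gives $C\le H_0$. By (9) and $E_0(\rho)<\rho C$, there is then no other peak. So $u_0=\log(Q^*/P_A)$ is constant, and $Q^*=P_A$. This gives $H_0=H(P_{A|B})<C$, a contradiction.

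### B. Proof of Theorem 1: achievability

In Appendices B and C, all tilted laws are taken at $Q^*$. Put
$$N=n^{\kappa/2}(\log n)^{-d},\qquad t_i(a^n)=\sum_{j=1}^ng_i(a_j).$$
The claim is that $\varepsilon_n(L)=\Theta(N^{-1-\bar\rho}e^{-nE_+})$.

*1) The code.* Define
$$\tau(a^n)=\max_{i\in\mathcal I_0}\{t_i(a^n)+(\rho_i-\bar\rho)\log N\},$$
and assign $a^n$ to a class $i$ that attains the maximum. The vector $t=(t_i)_{i\in\mathcal I_0}$ lies in $\mathcal T$, so $\tau\ge0$. Hoffman's bound [13] says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, with a constant that does not depend on the right-hand sides. Thus
$$\tau\ge c\operatorname{dist}(t,(\log N)\Pi).\tag{10}$$

Let $S_i$ attain $E_0(\rho_i)$. As in [4], draw the codewords independently, using $S_i^n$ in class $i$. Write $r_i,\pi_i,q_i,\ell_i$ for the quantities of Appendix A at $\rho_i$, and put
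$$Z_i=\sum_j\log[\pi_i(a_j|b_j)\ell_i(x_j,y_j)].$$
A sequence of class $i$ receives the score $s=Z_i-\tau/L$. The decoder lists the $L$ highest scores.

*2) An anti-concentration estimate.* Let $\tilde{\mathbb E}_i$ denote expectation under the $n$-fold product of the law $r_i(b)\pi_i(a|b)\,q_i(y)S_i(x)\ell_i(x,y)$. Call $(b^n,y^n)$ *good* if every pair of letters has frequency at least $\frac12\min_{i,b,y}r_i(b)q_i(y)$. Under each $\tilde{\mathbb E}_i$, the other pairs have exponentially small probability.

**Lemma 1.** Fix $\gamma>0$ and $i\in\mathcal I_0$. Uniformly in $z\in\mathbb R$ and in good $(b^n,y^n)$,
$$\tilde{\mathbb E}_i\big[e^{-\gamma|Z_i-\tau/L-z|-\gamma\tau}\,\big|\,b^n,y^n\big]\le K/N .$$

*Proof.* Given $(b^n,y^n)$, the vector $(Z_i,t)$ is a sum of independent vectors in the $\kappa$-dimensional space $\mathbb R\times\mathcal T$. Consider a block consisting of one summand for each pair $(b,y)$. We claim that its covariance is nonsingular.

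Suppose that $c_0\log(\pi_i\ell_i)+\sum_kc_kg_k(A)$ has zero variance given every $(b,y)$. The letters $A$ and $X$ are conditionally independent, $W$ is positive, and two rows of $W$ in the support of $S_i$ differ. So $c_0=0$. Then $\sum_kc_kg_k(A)$ is a function of $B$, hence constant. It has mean zero under $Q^*$, so it vanishes. The linear form is therefore zero on $\mathbb R\times\mathcal T$, which proves the claim.

A good pair contains $cn$ disjoint blocks. By Esseen's inequality [14], a sum of $m$ i.i.d. vectors in $\mathbb R^\kappa$ with nonsingular covariance lies in any given unit cube with probability $O(m^{-\kappa/2})$. So $(Z_i,t)$ lies in any unit cube with probability $O(n^{-\kappa/2})$.

Now sum over unit cubes, noting that $\tau$ is Lipschitz in $t$. The sum in the direction of $Z_i$ is geometric. By (10), the sum of $e^{-\gamma\tau}$ over the cubes of $\mathcal T$ is $O((\log n)^d)$. □

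*3) The error probability.* Fix $(b^n,y^n)$. With codewords drawn independently of this pair, the expected number of sequences with score at least $z$ is
$$\sum_{k\in\mathcal I_0}\tilde{\mathbb E}_k\big[e^{-Z_k}1\{\text{class }k,\ s\ge z\}\,\big|\,b^n,y^n\big].$$
In class $k$ we have $e^{-Z_k}=e^{-z}e^{-(s-z)-\tau/L}$. So this number is always at most $Ke^{-z}$. By Lemma 1 it is at most $Ke^{-z}/N$ for good pairs.

If independent events have total probability $\lambda$, at least $L$ of them occur with probability at most $\lambda^L$. Condition on the true $(a^n,b^n,x^n,y^n)$, with score $s$, and put $\xi=s+\log N$. The conditional error probability is at most $K\min(1,e^{-L\xi})$ for good pairs, and at most $K\min(1,e^{-Ls})$ otherwise.

By (8), on class $i$ the density of the true law with respect to the tilted law is
$$e^{\rho_iZ_i-t_i-nE_+}=e^{-nE_+}N^{-\bar\rho}\,e^{\rho_i\xi-(1-\rho_i/L)\tau}.$$
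Since $0<\rho_i<L$, there is $\gamma>0$ such that
$$e^{\rho_i\xi-(1-\rho_i/L)\tau}\min(1,e^{-L\xi})\le e^{-\gamma|\xi|-\gamma\tau}.$$
By Lemma 1, the good pairs contribute at most $Ke^{-nE_+}N^{-\bar\rho-1}$.

For the other pairs use $\min(1,e^{-Ls})\le e^{-\rho_is}$. They contribute at most $Ke^{-nE_+}N^{\rho_i-\bar\rho}e^{-cn}$, which is negligible. Summing over the classes bounds the average error over codebooks, so some codebook meets the bound. ∎

### C. Proof of Theorem 1: converse

Fix any code. For an input composition $S$, put
$$m(\rho,S)=-H_\rho+\sum_{x,y}S(x)\frac{q_\rho(y)\ell(x,y)}{\sigma(x)}\log\ell(x,y).$$
This is continuous in $\rho>0$, and $|m|\le B:=\log(|\mathcal A|/w)$.

Choose $\rho_+$ above all peaks and so large that $m(\rho_+,S)<0$ for every $S$. This is possible because $m\le-H_0+\alpha\log(1/w)$. Since 0 is not a peak, we can choose $\rho_->0$ below all peaks with
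$$G(Q^*,\rho_-)+\rho_-B<E_+.\tag{11}$$
All estimates below are uniform in $\rho\in[\rho_-,\rho_+]$.

*1) A bound for a set of messages.* For a given $\rho$ and $a^n$, let $\tilde{\mathbb E}$ refer to independent letters
$$b_j\sim r(b)\pi(a_j|b)/Q^*(a_j),\qquad y_j\sim q_\rho(y)\ell(x_j,y)/\sigma(x_j),$$
where $x^n=x^n(a^n)$. Put $Z=\sum_j\log[\pi(a_j|b_j)\ell(x_j,y_j)]$ and $U(a^n)=\sum_ju_\rho(a_j)$. The next lemma combines the usual auxiliary-output converse with the Berry–Esseen theorem, as in [7], [8].

**Lemma 2.** Fix $K_0$. Let $\mathcal D\subset\mathcal A^n$ have $p=(Q^*)^n(\mathcal D)\ge n^{-K_0}$. Suppose that, for some $h\ge0$, all its members satisfy $U\le U_0$ and $|\tilde{\mathbb E}Z+nh|\le K_0\sqrt n$. Then the error probability $\varepsilon$ of the code satisfies
$$\varepsilon\ge c\,(p/\sqrt n)^{1+\rho}e^{-U_0-\rho nh},$$
where $c$ depends only on $P,W,L,K_0$.

*Proof.* Each $(b^n,y^n)$ lists at most $L$ messages. So for every $\lambda>0$,
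$$\varepsilon\ge\sum_{a^n\in\mathcal D}\sum_{b^n,y^n}\min\{P^nW^n,\ \lambda r^nq_\rho^n\}-L\lambda .$$
Take $\lambda=e^{(1+\rho)z-U_0}$ and put $\psi(v)=\min(e^{\rho v},e^{-v})$. By (8),
$$\varepsilon\ge\lambda\Big[e^{-z}\sum_{a^n\in\mathcal D}(Q^*)^n(a^n)\,\Sigma(a^n)\,\tilde{\mathbb E}\psi(Z-z)-L\Big],\tag{12}$$
where $\Sigma(a^n)=\prod_j\sigma(x_j)\ge1$.

We claim that $\Sigma\,\tilde{\mathbb E}\psi(Z-z)\ge c_1/\sqrt n$ whenever $|\tilde{\mathbb E}Z-z|\le(K_0+1)\sqrt n$. If $\log\ell(x,Y)$ has zero variance, then $W(\cdot|x)=q_\rho$ and $\sigma(x)=e^{\alpha E_0(\rho)}>1$. By compactness,
$$\log\sigma(x)+\operatorname{Var}\log\ell(x,Y)\ge2c_2>0\quad\text{for all }x,\rho .$$
So one of the following cases holds.

- $\operatorname{Var}Z\ge c_2n$. The summands are bounded, so the Berry–Esseen theorem gives the interval $[z,z+\Delta]$ probability at least $(c\Delta-K)/\sqrt n$ for $\Delta\le\sqrt n$. A large constant $\Delta$ proves the claim.
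- $\Sigma\ge e^{c_2n}$. Chebyshev's inequality gives $\tilde{\mathbb E}\psi(Z-z)\ge e^{-K\sqrt n}$, which again proves the claim.

Now take $z=\log[c_1p/(2L\sqrt n)]-nh$. The logarithm is $O(\log n)$, so the claim applies. The bracket in (12) is then at least $e^{-z}c_1p/(2\sqrt n)$, and the lemma follows. □

*2) The dominant messages.* Let $\mathcal S$ be the set of sequences whose type is within $K/\sqrt n$ of $Q^*$ and which satisfy
$$t_i(a^n)\le(\bar\rho-\rho_i)\log N+K\quad\text{for every }i\in\mathcal I.\tag{13}$$
We show that, for a suitable $K$,
$$(Q^*)^n(\mathcal S)\ge c\sqrt n/N.\tag{14}$$

Let $\mathcal Z$ be the space of zero-sum vectors in $\mathbb R^{\mathcal A}$. Since $\langle g_i,Q^*\rangle=0$, the map $v\mapsto(\langle g_i,v\rangle)_{i\in\mathcal I_0}$ sends $\mathcal Z$ onto $\mathcal T$. Its kernel $\mathcal Z_0$ has dimension $|\mathcal A|-\kappa$.

By strict complementarity for linear systems (Tucker's theorem), some $v_0\in\mathcal Z_0$ has $\langle g_i,v_0\rangle<0$ for all $i\notin\mathcal I_0$. Let $\Omega$ be a closed ball about $v_0$ in $\mathcal Z_0$ on which these inequalities persist. Let $\Pi'$ be the lift of $\Pi$ to a complement of $\mathcal Z_0$ in $\mathcal Z$.

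The set $(\log N)\Pi'+\sqrt n\,\Omega$ contains at least $c(\log n)^dn^{(|\mathcal A|-\kappa)/2}$ points $v$ at mutual sup-distance at least 3. Round each $nQ^*+v$ to an integer vector with sum $n$, changing each entry by less than 1. This gives distinct types, all belonging to $\mathcal S$. By Stirling's formula each has probability at least $cn^{-(|\mathcal A|-1)/2}$. This proves (14).

*3) The output law near a peak.* Let $S_i$ attain $E_0(\rho_i)$. The smooth function $F(Q^*,\rho)+E_0(\rho,S_i)$ has its maximum $E_+$ at $\rho_i$, so it is at least $E_+-K(\rho-\rho_i)^2$. Since $G(Q^*,\rho)\le E_+$, we get $E_0(\rho)-E_0(\rho,S_i)\le K(\rho-\rho_i)^2$. By (7) and the smoothness of $q_{\rho,S_i}$,
$$\|q_\rho-q_{\rho_i}\|\le K|\rho-\rho_i|.\tag{15}$$

*4) Grouping the messages.* Call $a^n\in\mathcal S$ *weak* if its codeword composition $S$ has $m(\rho_-,S)<0$. On $\mathcal S$ we have $\tilde{\mathbb E}Z=nm(\rho,S)+O(\sqrt n)$.

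Suppose the weak messages carry at least half of $(Q^*)^n(\mathcal S)$. Then those of some one composition $S$ have probability $n^{-O(1)}$. Apply Lemma 2 with
$$\rho=\rho_-,\qquad h=-m(\rho_-,S),\qquad U_0=nG(Q^*,\rho_-)+K\sqrt n .$$
By (11), $\varepsilon\ge e^{-n(E_+-c)}$, which is more than we need.

Otherwise discard the weak messages. As in the sphere packing proof of [15], the intermediate value theorem gives each remaining message a value $\rho(a^n)\in[\rho_-,\rho_+]$ with $m(\rho(a^n),S)=0$. Group the messages according to three labels:

- the peak $\rho_i$ nearest to $\rho(a^n)$;
- the integer $k=1+\lfloor\sqrt n\,|\rho(a^n)-\rho_i|\rfloor$;
- the cell containing $(\rho(a^n),q_{\rho(a^n)})$ in a grid of side $1/\sqrt n$.

By (15), there are $O(k^{|\mathcal Y|+1})$ groups with a given $k$. Since $\sum k^{-2}<\infty$, (14) shows that some group $\mathcal D$ has
$$p\ge c\,k^{-|\mathcal Y|-3}\sqrt n/N .$$
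Here $k=O(\sqrt n)$, so $p\ge n^{-O(1)}$.

Let $\rho$ be the value attached to one member of $\mathcal D$. The expression defining $m$ is Lipschitz in the pair $(\rho,q_\rho)$, uniformly in $S$. So $|\tilde{\mathbb E}Z|\le K\sqrt n$ throughout $\mathcal D$, with $K$ independent of $k$.

For a member of type $Q$, non-degeneracy, the Lipschitz continuity of $u_\rho$, and (13) give
$$\begin{aligned}U&=nG(Q^*,\rho)+t_i+n\langle u_\rho-u_{\rho_i},Q-Q^*\rangle\\&\le nE_+-c(k-1)^2+(\bar\rho-\rho_i)\log N+Kk .\end{aligned}$$
Lemma 2 with $h=0$ now yields
$$\varepsilon\ge c\,N^{-1-\bar\rho}e^{-nE_+}\cdot N^{\rho_i-\rho}\,k^{-K}e^{c(k-1)^2-Kk}.$$
Finally, $N^{\rho_i-\rho}\ge e^{-k(\log N)/\sqrt n}\ge e^{-k}$. So the factor after the dot is bounded below uniformly in $k\ge1$. ∎

### D. Proof of Theorem 2

*1) A strict improvement of sphere packing.*

**Lemma 3.** For positive $W$ there is $c_0>0$ with the following property. Let $\rho>0$, let $V$ minimize $D(V\|W|S)+\rho I(S;V)$, and let $R>I:=I(S;V)$. Then any codes with at least $e^{nR}$ equiprobable messages and constant compositions $S_n\to S$ satisfy
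$$\limsup-\tfrac1n\log P_e\le D(V\|W|S)-c_0\min\{1,|\rho-1|^+I\}^2 .$$

*Proof.* If $|\rho-1|^+I=0$, this is the constant composition sphere packing bound [10]. So assume $\rho>1$ and $I>0$.

On the support of $S$ the minimizer is positive, since the divergence has slope $-\infty$ at a zero entry. It satisfies $V(y|x)\propto W(y|x)^\alpha q(y)^{1-\alpha}$, where $q$ is its output law. Use this formula for all $x$. The normalizing sums are at most 1, so $\min V\ge w^\alpha(\min V)^{1-\alpha}$, and hence $V\ge w$.

*Two confusable messages.* Let $M$ be the message, $X^n$ its codeword, and $Y^n$ the output of $V$. We use the conditioning argument of [16]. For any indices $j,l_1,\dots,l_m$, the chain rule gives
$$\sum_{s\le m}I(X_j;X_{l_s}|Y^n,X_{l_1},\dots,X_{l_{s-1}})\le\log|\mathcal X| .$$
Take $m=\lfloor\sqrt n\rfloor$ and average over the indices. We obtain a set $T$ of at most $\sqrt n$ coordinates such that $Y^+=(Y^n,X_T)$ satisfies
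$$n^{-2}\sum_{j,l}I(X_j;X_l|Y^+)\to0.\tag{16}$$
Let $M'$, with codeword $X'^n$, be a conditionally independent copy of $M$ given $Y^+$. As $R>I$, the strong converse [10] makes the probability of guessing $M$ from $Y^n$ exponentially small. Revealing $X_T$ multiplies it by at most $|\mathcal X|^{\sqrt n}$. So $\Pr(M=M')\to0$.

*Moving the output towards both.* Fix an output letter $0$. Put $k_y(x)=V(y|x)/V(0|x)\in[w,1/w]$, and let $p_j$ be the law of $X_j$ given $Y^+$. Fix $0<\delta\le w^3/(2|\mathcal Y|)$.

Independently for each $j$ with $Y_j=0$, *mark* $j$ and set $\hat Y_j=y$ with probability
$$\delta\,k_y(X_j)k_y(X_j')/\langle p_j,k_y\rangle,\qquad y\in\mathcal Y .$$
At unmarked positions set $\hat Y_j=Y_j$. Let $\theta_j\le\delta|\mathcal Y|/w^3$ be the total marking probability, with $\theta_j=0$ when $Y_j\ne0$. Averaging over $X_j'$ gives
$$\Pr(j\text{ marked},\ \hat Y_j=y\mid X_j=x)=\delta V(y|x),\qquad\mathbb E\theta_j=\delta.\tag{17}$$
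The joint law $\mathbb P$ of all these variables is invariant under the exchange of $M$ and $M'$.

Define a second law $\mathbb Q$. Send $X^n$ through $W$ to get $\hat Y^n$. Mark positions independently with probability $\delta$, and replace the marked letters by 0 to get $Y^n$. Then draw $M'$ from $Y^+$ by the same kernel as before. We have $\Lambda:=\log(d\mathbb P/d\mathbb Q)=\sum_j\Lambda_j$, where
$$\Lambda_j=\log\frac{V(\hat Y_j|X_j)}{W(\hat Y_j|X_j)}+\begin{cases}\log\dfrac{1-\theta_j}{1-\delta},&j\text{ unmarked},\\[2mm]\log\dfrac{k_{\hat Y_j}(X'_j)}{\langle p_j,k_{\hat Y_j}\rangle},&j\text{ marked}.\end{cases}$$
These terms are uniformly bounded.

Let $\Lambda'$ be $\Lambda$ with $M$ and $M'$ exchanged. When $M\ne M'$, a decoder that sees $\hat Y^n$ misses at least one of them. By symmetry,
$$P_e\ge\tfrac12\mathbb E\big[e^{-\max(\Lambda,\Lambda')}1\{M\ne M'\}\big].$$
Given $Y^+$, the term $\Lambda_j$ depends only on $(X_j,X_j')$ and on independent randomness. So (16) and Pinsker's inequality give $\mathbb E\operatorname{Var}(\Lambda|Y^+)=o(n^2)$. As $\Lambda$ and $\Lambda'$ have the same conditional mean, $\mathbb E|\Lambda-\Lambda'|=o(n)$. Jensen's inequality on the event $M\neq M'$ gives
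$$-\log P_e\le\mathbb E\Lambda+o(n).$$

*The mean of $\Lambda$.* Put $J=I-\sum_xS(x)\log[V(0|x)/q(0)]$. By Jensen's inequality, $J\ge I$. Up to $o(1)$, the three parts of $\mathbb E\Lambda/n$ are as follows.

- By (17), $\hat Y_j$ has conditional law $(1+\delta)V(y|x)-\delta1\{y=0\}$. Also, $\log(V/W)$ equals $-\rho\log(V/q)$ plus a function of $x$. So the first part is $D(V\|W|S)-\delta\rho J$.
- Each unmarked term has mean $\mathbb E[(1-\theta_j)\log\frac{1-\theta_j}{1-\delta}]\le\operatorname{Var}\theta_j/(1-\delta)\le K\delta^2$.
- Each marked term has mean $\delta\,\mathbb E[1\{Y_j=0\}\Xi(p_j)]$, where $\Xi(p)=\sum_{x,y}p(x)k_y(x)\log[k_y(x)/\langle p,k_y\rangle]$ is concave. For a uniform index $j$, the mean of $p_j$ given $Y_j=0$ tends to $\bar p(x)=S(x)V(0|x)/q(0)$. So this part is at most $\delta q(0)\Xi(\bar p)=\delta J$.

Hence
$$\mathbb E\Lambda/n\le D(V\|W|S)-\delta(\rho-1)I+K\delta^2+o(1),$$
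where $K$ depends only on $W$. Take $\delta$ to be a small constant multiple of $\min\{1,(\rho-1)I\}$. □

*2) From channel codes to joint codes.* Take optimal codes along a subsequence that attains $\bar E=\limsup-\frac1n\log\varepsilon_n(1)$. Fix $Q>0$ and types $Q_n\to Q$. Let $S_n$ be the most frequent codeword composition on the type class of $Q_n$, and pass to a subsequence with $S_n\to S$. Put
$$\varphi(\rho)=F(Q,\rho)+\min_V\{D(V\|W|S)+\rho I(S;V)\}\le G(Q,\rho).$$
The minimizer $V_\rho$ is unique on the support of $S$. So $\varphi$ is concave and continuously differentiable, with $\varphi'(\rho)=I(S;V_\rho)-H_\rho$. Let $\hat\rho$ be its largest maximizer, and take $\rho>\hat\rho$. Then $I(S;V_\rho)<H_\rho$.

We now count as in [1]. Take joint types with marginal $Q_n$, supported within the support of $P$, that converge to the tilted law $r\pi$ at $(Q,\rho)$. A fraction $\zeta\ge(n+1)^{-|\mathcal X|}$ of the pairs of this type have codeword composition $S_n$. For at least half of those pairs, a fraction at least $\zeta/2$ of the conditional type class of $b^n$ has that composition.

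Each such $b^n$ defines a channel code with $e^{nH_\rho-o(n)}$ equiprobable messages. These pairs have total probability $e^{-nD(r\pi\|P)-o(n)}$. Apply Lemma 3, and note that
$$D(r\pi\|P)+D(V_\rho\|W|S)=\varphi(\rho)-\rho\varphi'(\rho).$$
Let $\rho\downarrow\hat\rho$. If $\hat\rho>0$, then $\varphi'(\hat\rho)=0$ and $I(S;V_{\hat\rho})=H_{\hat\rho}\ge H_0$. In all cases we obtain
$$\bar E\le\sup_{\rho\ge0}\Big\{G(Q,\rho)-c_0\min\{1,|\rho-1|^+H_0\}^2\Big\},\tag{18}$$
where $H_0$ is evaluated at $Q$.

Suppose that $E_-<E_+$. Choose $\eta>0$ such that $G(Q^\circ,\rho)\le E_+-\eta$ for $\rho\le1+\eta$. Use (18) with $Q=(1-s)Q^*+sQ^\circ$.

For $\rho\le1+\eta$, convexity gives $G(Q,\rho)\le E_+-s\eta$. For $\rho>1+\eta$, the expression in braces is at most $\Phi(Q)-c_0\min\{1,\eta H_0\}^2$. As $s\downarrow0$, $\Phi(Q)\to E_+$ while $H_0$ stays bounded away from 0. A small $s>0$ therefore gives $\bar E<E_+$. ∎

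### E. Proof of Proposition 2

(a) The function $G(Q^*,\cdot)$ is a maximum of finitely many smooth functions. By (6) and the concavity of $F(Q^*,\cdot)$, we may take each to have negative second derivative. At a peak, every active function has a maximum, which gives the quadratic bound. If there is only one function, it has only one maximizer.

(b) For small $\rho$, every optimal $S$ has $I(S;W)\ge E_0(\rho)/\rho\ge C/2$. By (6) and compactness,
$$C\rho-K\rho^2\le E_0(\rho)\le C\rho-c\rho^2 .$$
The function $E_0$ is a maximum of an analytic function over a simplex. It is therefore subanalytic, and has a convergent Puiseux expansion at $0^+$ [17]. The two bounds force the expansion of $E_0(\rho)-C\rho$ to begin with a negative multiple of $\rho^2$. So $E_0''\le-c$ on some interval $(0,\rho_0)$ with $\rho_0<1$.

It remains to place all peaks in this interval. We have
$$D(Q^*\|P_A)\le E_+\le\Phi(P_A)\le E_{sp}(H(P_{A|B})),$$
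which tends to 0 as $H(P_{A|B})\to C$. For fixed $|\mathcal A|$, conditional entropy is uniformly continuous in total variation. So $H_0$, evaluated at $Q^*$, tends to $C$. By (9), every peak satisfies $E_0(\rho)/\rho\ge H_0$. Since $E_0(\rho_0)/\rho_0<C$, all peaks are eventually below $\rho_0$. □

### F. Proof of Proposition 3

*1) The source.* Let $\mathcal A=\{0,\dots,k-1\}$, $\mathcal B=\{0,1\}$ and $P(1|a)=e^a/(1+e^a)$. Let $Q(a)=\eta$ for $a\ge1$, with the remaining mass at 0. The tilted law $r\pi$ at $(Q,\rho)$ does not depend on $P_A$. Solving (5) for $\pi$ and using $\sum_br(b)\pi(a|b)=Q(a)$ gives $u_\rho=v_\rho-\log P_A+\text{const}$, where
$$\alpha v_\rho(a)=\log Q(a)-\log\sum_bP(b|a)^\alpha r(b)^{1-\alpha}.$$

The ratio $r(1)/r(0)$ lies in $[1,e^{k-1}]$. As $\eta\to0$, each of its limit points $s$ satisfies $s=s^{1-\alpha}$, so $r$ becomes uniform. Hence, for $a\ge1$,
$$\alpha(v_\rho(a)-v_\rho(0))=\log(2\eta)+c_a\alpha-\log(1+e^{a\alpha})+o(1)$$
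for certain constants $c_a$.

Consider the $k\times k$ matrix whose row $i$ has the entries $1$ and $v_{\rho_i}(a)-v_{\rho_i}(0)$, $1\le a<k$. Multiply row $i$ by $\alpha_i$. Subtract the column $a=1$ from the later columns, and then divide it by $\log\eta$. In the limit, after removing multiples of the first column, the columns are the values at the $\alpha_i$ of
$$\alpha,\qquad1,\qquad\log(1+e^\alpha)-\log(1+e^{a\alpha})\quad(2\le a<k).$$
These real analytic functions are linearly independent, as their expansions for $\alpha\to-\infty$ show. So we can choose distinct $\rho_1,\dots,\rho_k\in(0,1)$, and then $\eta$, so that the matrix is nonsingular.

Set $P_A\propto\exp(\frac1k\sum_iv_{\rho_i})$. Then the $u_{\rho_i}$ are affinely independent modulo constants, and their average is constant.

*2) The channel.* Let $R_i=H_{\rho_i}>0$. Fix $E^*$ so large that $f_i:=E^*-F(Q,\rho_i)>\rho_iR_i$ for all $i$. Let $\mathsf U$ be the uniform law on $\mathbb Z_M$. For large $M$ there are positive laws $\omega_i$ with
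$$D(\omega_i\|\mathsf U)=R_i,\qquad\log\Big(M^{\rho_i}\sum_y\omega_i(y)^{1+\rho_i}\Big)=f_i.\tag{19}$$

To see this, let $s$ be the largest integer with $\log(M/s)>R_i$. Move a law $\chi$ along the segment from a point mass to the uniform law on $s$ points containing that point. For each $\chi$ there is a unique $\theta\in(0,1)$, continuous in $\chi$, for which $\omega=\theta\chi+(1-\theta)\mathsf U$ satisfies the first equation.

At the start of the segment, convexity gives $\theta\ge R_i/\log M$, so the second expression in (19) tends to $\infty$ with $M$. At the end, $\omega\le1/s$, so it is at most $\rho_i\log(M/s)$, which tends to $\rho_iR_i$. The intermediate value theorem gives (19).

Use the channel of (4) with $\nu_i\propto\omega_i^{1+\rho_i}$. By (19), $e_i(\rho_i)=f_i$ and $e_i'(\rho_i)=R_i$. So $F(Q,\cdot)+e_i$ has a unique, non-degenerate maximum $E^*$ at $\rho_i$. For every $Q'$,
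$$\Phi(Q')\ge\frac1k\sum_i\langle u_{\rho_i},Q'\rangle=E^*=\Phi(Q).$$
Hence $Q^*=Q$, the peaks are $\rho_1,\dots,\rho_k$, and $\mathcal M$ contains only the uniform law. So $\kappa=k$ and $d=0$. Also $H(P_{A|B})<C$, since otherwise $\Phi(P_A)=0<E^*$.

*3) No side information.* Here $u_\rho=(1+\rho)\log Q^*-\log P_A+\text{const}$. These vectors lie on a line modulo constants, so $\kappa\le2$.

If $P_A$ is uniform, then so is $Q^*$, and $\kappa=1$, $d=0$. Otherwise every $\mu\in\mathcal M$ satisfies $P_A\propto(Q^*)^{1+\sum\mu_i\rho_i}$. This fixes its mean, so $d=0$.

To obtain $\kappa=2$, take a non-uniform $Q>0$ and two slopes in $(0,1)$. Set $P_A\propto Q^{1+(\rho_1+\rho_2)/2}$ and repeat step 2. □
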